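# How Much of the Distribution Map Must Be Stored? Memory–Sample Tradeoffs for Distributed Stochastic Optimization with Decision-dependent Distributions

Claude

*Autonomous unpublished manuscript*

***Abstract*—Adaptive gradient methods for decision-dependent problems learn and store the $p\times d$ matrix through which the data respond to the decision. This paper asks whether that is necessary. We propose a distributed asynchronous sketched gradient method, DASYSG. For $p=d$ and any $\alpha>0$, it keeps only $\mathcal O(d^{2-c(\alpha)})$ numbers about an arbitrary response matrix, yet estimates a full gradient from $\mathcal O(d^\alpha)$ probes. We also prove that, in high dimension, every algorithm with $S\ll pd$ bits of memory needs $\min\{d,(p+d)^2/S\}\epsilon^{-2}$ samples, up to logarithms, to find an $\epsilon$-stationary point. Upper and lower bounds match, up to subpolynomial factors, at linear, almost full and full memory. Thus most of a square map can be forgotten. For $p\ge d^2$, however, improving on finite differences requires memory for essentially the whole map.**

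***Index Terms*—Decision-dependent distributions, asynchrony, memory–sample tradeoffs, transpose-free computation, lower bounds.**

## I. Introduction

In pricing, routing and credit scoring, a deployed decision changes the data observed afterwards [2]. When $n$ agents must agree on such a decision, they face the distributed stochastic optimization problem with decision-dependent distributions (distributed SO-DD) [3]:

$$\min_{x\in\mathbb R^d}F(x):=\sum_{i=1}^nf_i(x),\qquad f_i(x):=\mathbf E_{\xi\sim\mathcal D_i(x)}[\ell_i(x;\xi)].\tag{1}$$

In the standard location model, deploying $x$ produces a sample $\xi=A_ix+\zeta_i$, where $A_i\in\mathbb R^{p\times d}$ is unknown. Then

$$\nabla f_i(x)=\mathbf E\left[\nabla_x\ell_i(x;\xi)+A_i^\intercal\nabla_\xi\ell_i(x;\xi)\right].\tag{2}$$

The difficulty is that deployments give products with $A_i$, whereas (2) needs a product with $A_i^\intercal$.

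One remedy is to learn the map. Miller et al. [4] estimate it before optimizing, and Narang et al. [5] update the estimate online. Deng, Gao and Liu [1] combine this update with asynchronous gradient tracking. Their method, DASYAGT, has rate $\mathcal O(\ln K/\sqrt K)$ over directed graphs, and they attribute the logarithm to learning the map. These methods store $pd$ numbers per agent.

The other remedy is to keep no model. The zeroth-order methods of Hikima and Takeda [6] and Liu et al. [7] handle general maps with little memory, but take $\mathcal O(d^2\epsilon^{-6})$ samples. In the location model, finite differences cost $d$ deployments per gradient even without noise.

Existing lower bounds do not say whether one must pay in one of these two ways. Those for zeroth-order optimization [8] concern scalar feedback. Those for transpose-free linear algebra [9–11] allow unlimited memory, so they cannot exceed the $d$ products that reveal the matrix. The memory lower bounds of Marsden et al. [12] and Chen and Peng [13] concern nonsmooth convex problems with a subgradient oracle.

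This motivates us to determine what the stored map is worth. The contributions are as follows.

- **Most of the map can be forgotten.** For an arbitrary $d\times d$ matrix $A$ and every $y$, the vector $A^\intercal y$ can be computed exactly from $d^\alpha$ forward products and $\mathcal O(d^{2-c(\alpha)})$ fixed linear measurements of $A$ (Proposition 1). No sparsity or low rank is assumed. The resulting method, DASYSG, has rate $\mathcal O(1/\sqrt K)$ (Theorem 1).
- **Forgetting has an unavoidable price.** We prove a memory–sample lower bound for arbitrary randomized algorithms, even when loss evaluations are free (Theorem 2). It is tight at linear memory and at almost full memory, and across the memory range when $p\ge d^2$ (Corollary 1).

To the best of our knowledge, both results are new. The upper bound adapts the interpolation idea of Alman and Williams [14], extended to Kronecker powers by Alman [15]. Those works seek entrywise sparse matrices, whereas we need few forward products. The lower bound borrows the reduction to a game with advice from [12, 13] and the idea of a chain of hidden directions from [16]. It also uses a continuous form of cell sampling [17, 18], and a selection of nearly orthogonal vectors as in [19].

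Section II presents DASYSG and the assumptions. Section III proves convergence, Section IV proves the lower bound, and Section V concludes. Two lemmas are proved in the Appendix.

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\langle P,A\rangle=\operatorname{tr}(P^\intercal A)$. We set $\mu:=\min\{p,d\}\ge4$ and $\kappa:=\max\{p,d\}/\mu$. A point is $\epsilon$-stationary if $\|\nabla F(x)\|\le\epsilon$. We use standard concentration bounds for Gaussian vectors, Gaussian singular values and the sphere [21].

## II. DASYSG

Let $N=2^m$ be the largest power of two not exceeding $\mu$, and fix an integer $1\le r\le m/2$. Let $\mathcal P$ be the set of $m$-fold Kronecker products of

$$\Gamma_0=\begin{pmatrix}1&0\\0&1\end{pmatrix},\quad\Gamma_1=\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad\Gamma_2=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\quad\Gamma_3=\begin{pmatrix}0&-1\\1&0\end{pmatrix}.$$

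These $N^2$ signed permutation matrices form an orthogonal basis of $\mathbb R^{N\times N}$. Any $P,Q\in\mathcal P$ satisfy $Q^\intercal PQ=h_Q(P)P$ for a sign $h_Q(P)$.

Let $j(P)$ count the factors $\Gamma_3$ in $P$, and let $j_0:=\lceil m/4-r/2\rceil$. Let $\pi$ be the polynomial of degree at most $r$ with $\pi(j)=(-1)^j$ for $j=j_0,\dots,j_0+r$. Define

$$\mathcal Q:=\{Q\in\mathcal P:\text{at most }r\text{ factors differ from }\Gamma_0\},\qquad\mathcal E:=\{P\in\mathcal P:j(P)\notin[j_0,j_0+r]\},$$

$$c_Q:=N^{-2}\sum_{P\in\mathcal P}\pi(j(P))h_Q(P),\qquad\omega_P:=(-1)^{j(P)}-\pi(j(P)).$$

None of these objects depends on the problem data.

Pad $A_i$ with zeros and split it into $N\times N$ blocks $A_{i,uv}$, splitting vectors accordingly. The number $b$ of blocks satisfies $b\le6\kappa$ and $bN^2\le4pd$.

To *probe* a vector $z\ne0$, an agent deploys $x+\rho z/\|z\|$ and its current iterate $x$. It multiplies the difference of the two samples by $\|z\|/\rho$, which gives an estimate of $A_iz$. Padded coordinates of $z$ are dropped, and a probe of $0$ returns $0$.

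---

**Algorithm 1** Distributed ASYnchronous Sketched Gradient (DASYSG)

**Require:** $x_0=0$; probe radius $\rho$; integers $r,R,B,J,J_0$.

**Preprocessing:** Agent $i$ probes each coordinate vector $J_0$ times. Let $\hat A_i$ be the matrix of averages. Without storing $\hat A_i$, the agent accumulates $a_{uvP}=\langle P,\hat A_{i,uv}\rangle/N$ for all blocks and all $P\in\mathcal E$.

For $t=0,\dots,R-1$:

1. The root sends $x_t$ down the out-tree.
2. On receiving $x_t$, agent $i$ deploys it $B$ times. It sets $g_i$ and $y$ to the sample means of $\nabla_x\ell_i$ and $\nabla_\xi\ell_i$.
3. For each block $(u,v)$ and each $Q\in\mathcal Q$, it averages $J$ probes of the vector with $Qy_u$ in block $v$ and zeros elsewhere. It multiplies block $u$ of the result by $c_QQ^\intercal$ and adds this to block $v$ of $g_i$.
4. For each $(u,v)$, it adds $\sum_{P\in\mathcal E}\omega_Pa_{uvP}Py_u$ to block $v$ of $g_i$.
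5. The vectors $g_i$ are summed up the in-tree. The root sets $x_{t+1}=x_t-L^{-1}\sum_ig_i$.

---

Steps 3 and 4 replace multiplication by a stored estimate of $A_i^\intercal$. Messages drive the protocol, so no common clock is needed. Unlike DASYAGT, it uses explicit trees and collects one contribution from every agent in each round.

**Assumption 1 (Network).** The directed graph contains a spanning out-tree and a spanning in-tree with a common root. Each agent knows its neighbors in them.

**Assumption 2 (Asynchronous model).** Each agent wakes at least once in any $T$ consecutive iterations, and may then make one deployment. Messages arrive within $D$ iterations.

**Assumption 3 (Objective function and gradient).** The gradient $\nabla F$ is $L$-Lipschitz, $F(0)-\inf F\le\Delta$, and (2) holds. For all $i$ and $x$, the random vector in (2) has variance at most $\sigma^2$, and $\mathbf E\|\nabla_\xi\ell_i(x;\xi)\|^2\le\delta^2$.

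**Assumption 4 (Distribution map).** A deployment returns $A_ix+\zeta_i$, where $\zeta_i$ is a fresh draw from a fixed law with $\operatorname{tr}\operatorname{Cov}(\zeta_i)\le\varsigma^2$.

This is the setting of [1], with the gradient bound placed on $\nabla_\xi\ell_i$, where that analysis also uses it. By Assumption 4, a probe of $z$ is unbiased and has mean squared error at most $\nu^2\|z\|^2$, where $\nu^2:=2\varsigma^2/\rho^2$.

## III. Convergence of DASYSG

We begin with the identity behind Steps 3 and 4. Put

$$q:=|\mathcal Q|=\sum_{k=0}^r3^k\binom mk\le\left(\frac{3em}r\right)^r,\qquad\beta:=2e^{-r^2/(2m)}.$$

**Proposition 1.** *For every $A\in\mathbb R^{N\times N}$ and $y\in\mathbb R^N$,*

$$A^\intercal y=\sum_{Q\in\mathcal Q}c_Q\,Q^\intercal A(Qy)+\sum_{P\in\mathcal E}\omega_P\frac{\langle P,A\rangle}N\,Py.\tag{3}$$

*Moreover, $|\mathcal E|\le\beta N^2$, $\sum_Qc_Q^2\le q^2$ and $|\omega_P|\le q$.*

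*Proof.* For $m=1$, the sign vectors $h_Q$ are $(1,1,1,1)$, $(1,1,-1,-1)$, $(1,-1,1,-1)$ and $(1,-1,-1,1)$. For general $m$ they are tensor products of these. Hence they form an orthonormal basis for functions on $\mathcal P$ under the uniform measure, and the $c_Q$ are the coefficients of $\pi(j(\cdot))$.

The count $j(P)$ is a sum of functions of single factors. Thus $\pi(j(P))$ is a sum of functions of at most $r$ factors each. Every such function is orthogonal to $h_Q$ for $Q\notin\mathcal Q$. Therefore

$$\sum_{Q\in\mathcal Q}c_QQ^\intercal PQ=\pi(j(P))P.$$

Also $P^\intercal=(-1)^{j(P)}P$, and $\omega_P=0$ for $P\notin\mathcal E$. This proves (3) for $A=P$, and hence for all $A$ by linearity.

For uniform $P$, the count $j(P)$ is binomial with parameters $(m,1/4)$. Every $P\in\mathcal E$ has $|j(P)-m/4|>r/2$, so Hoeffding's inequality gives $|\mathcal E|\le\beta N^2$.

Finally, Newton's formula gives

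$$\pi(j)=(-1)^{j_0}\sum_{k=0}^r(-2)^k\binom{j-j_0}k.$$

Since $0\le j_0\le m-r$, we have $|\binom{j-j_0}k|\le\binom mk$ for $0\le j\le m$ and $k\le r$. Hence $|\pi(j)|\le q-1$. This bounds $\omega_P$, and Parseval's identity bounds $\sum_Qc_Q^2$. □

Taking $r=\lfloor\gamma m\rfloor$ with $\gamma\in(0,1/2]$ gives

$$q\le N^{\gamma\log_2(3e/\gamma)},\qquad\beta\le4N^{-\gamma^2/2}.\tag{4}$$

Thus $q$ can be an arbitrarily small power of $N$ while the stored fraction $\beta$ is polynomially small. Likewise, any fraction $N^{-o(1)}$ can be reached with $r=o(m)$, and then $q=N^{o(1)}$.

**Theorem 1.** *Suppose that Assumptions 1–4 hold. Let $\Lambda:=q^2\nu^2\delta^2/\epsilon^2$ and*

$$R=\left\lceil\frac{4L\Delta}{\epsilon^2}\right\rceil,\quad B=1+\left\lfloor\frac{18n\sigma^2}{\epsilon^2}\right\rfloor,\quad J=1+\lfloor18nb\Lambda\rfloor,\quad J_0=1+\lfloor18n^2d\Lambda\rfloor.$$

*Then $\frac1R\sum_{t<R}\mathbf E\|\nabla F(x_t)\|^2\le\epsilon^2$. Each agent stores at most $4\beta pd+\mathcal O(p+d)$ numbers and makes at most*

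$$K=2dJ_0+R(B+2bqJ)$$

*deployments. The run ends within $\mathcal O(TK+nR(T+D))$ iterations.*

*Proof.* By (3), applied to each block, $g_i-\nabla f_i(x_t)=e_i^1+e_i^2+e_i^3$. Here $e_i^1$ is the sampling error in (2), $e_i^2$ is the probe noise in Step 3, and $e_i^3$ is the effect of $\hat A_i-A_i$ in Step 4.

Given the past, the $e_i^1$ are centered and independent across agents, and so are the $e_i^2$. The conditional second moment of $y$ is at most $\delta^2$, and $\mathbf E\|\hat A_i-A_i\|_F^2\le d\nu^2/J_0$. Proposition 1 therefore gives

$$\mathbf E\|e_i^1\|^2\le\frac{\sigma^2}B,\qquad\mathbf E\|e_i^2\|^2\le\frac{bq^2\nu^2\delta^2}J,\qquad\mathbf E\|e_i^3\|^2\le\frac{dq^2\nu^2\delta^2}{J_0}.$$

The last bound holds because multiplying orthogonal coefficients by $\omega_P$ enlarges the Frobenius norm by at most $q$. Hence $e_t:=\sum_ig_i-\nabla F(x_t)$ satisfies

$$\mathbf E\|e_t\|^2\le3\left(\frac{n\sigma^2}B+\frac{nb\Lambda\epsilon^2}J+\frac{n^2d\Lambda\epsilon^2}{J_0}\right)\le\frac{\epsilon^2}2.$$

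By smoothness,

$$F(x_{t+1})\le F(x_t)-\frac1{2L}\|\nabla F(x_t)\|^2+\frac1{2L}\|e_t\|^2.\tag{5}$$

Summing (5) proves the first claim. An agent keeps $b|\mathcal E|\le4\beta pd$ coefficients and a fixed number of vectors, and each probe costs two deployments. Each round involves at most $2n$ successive hops, each taking $\mathcal O(T+D)$ iterations. □

For any fixed $\rho$, Theorem 1 gives $K=\mathcal O(\epsilon^{-4})$. This is the rate $\mathcal O(1/\sqrt K)$, without the logarithm of [1]. A polynomially large $\rho$ makes $J=J_0=1$, and then

$$K=\mathcal O\left(d+\left\lceil\frac{L\Delta}{\epsilon^2}\right\rceil\left(\kappa q+\frac{n\sigma^2}{\epsilon^2}\right)\right).\tag{6}$$

The same proof covers the two classical strategies. Storing $\hat A_i$ in full replaces $\kappa q$ in (6) by $1$. Probing all coordinates in every round replaces it by $d$ and needs only $\mathcal O(p+d)$ numbers.

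Identity (3) also shows that each row of a matrix is determined by at most $q$ columns and $\beta N^2$ fixed linear forms. Thus, over the reals, transposition is not block rigid in the sense of Mittal and Raz [20], who raise it as a test problem.

## IV. Optimality of DASYSG

We take $n=1$. The lower bound then also applies to any network whose total memory, including messages in transit, is at most $S$ bits.

An *$S$-bit algorithm* has a read-only random seed and a state in $\{0,1\}^S$, initially zero. At each step, the step number, seed and state determine one of two queries:

- a deployment of $x$, which returns $\xi\sim\mathcal D(x)$ and the value and gradient of $\ell$ at $(x,\xi)$;
- a free evaluation of the value and gradient of $\ell$ at any point $(x,\xi)$.

The next state is an arbitrary measurable function of this information. The seed and final state determine the output.

Fix an integer $H\ge pd$. We allow at most $H$ steps, and deployments of norm at most $H$. Only $w:=\ln H$ enters the bounds.

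Consider the instances satisfying Assumptions 3 and 4 with $L=\Delta=\delta=\varsigma=1$, $\sigma=\epsilon$ and $\|A\|\le a:=2+2\sqrt{p/d}$. A larger $\sigma$ only enlarges this class. Let $\mathsf K(S)$ be the least number of deployments with which an $S$-bit algorithm finds an $\epsilon$-stationary point of every such instance with probability at least $2/3$.

### A. A loss that demands repeated transposed products

Let $y_1,\dots,y_\tau\in\mathbb R^p$ be orthonormal, and let $v_t:=A^\intercal y_t$. Call this instance *regular* if the $v_t$ are mutually orthogonal, $\|v_t\|^2\in[1/2,2]$ and $\|A\|\le a$.

Fix a smooth nonincreasing function $\chi$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For $\theta,R_0>0$, define

$$\varrho(s):=s^2\big(1-\chi(s/\theta)\big),\qquad\phi(s):=\int_0^s\big(1-\chi(u/\theta-1)\big)\,du,$$

$$V_t(x):=\Big\|x-\sum_{j<t}v_j\Big\|^2-\sum_{j>t}\frac{\varrho(\langle v_j,x\rangle)}{\|v_j\|^2},$$

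$$\ell(x;\xi):=\frac{\|x\|^2}2-\chi\Big(\frac{\|x\|^2}{R_0^2}\Big)\chi\Big(\frac{\|\xi\|^2}{3a^2R_0^2}\Big)\sum_{t=1}^\tau\Big[\phi(\langle y_t,\xi\rangle)+8\theta\chi(18V_t(x))\langle y_t,\xi\rangle\Big].\tag{7}$$

Obtain $\ell^t$ from (7) by deleting the summands of index greater than $t$ and all $\varrho$-terms of index $j\ge t$. Thus $\ell^t$ depends only on $y_1,\dots,y_t$ and $v_1,\dots,v_{t-1}$.

Let $\Pi_t$ be the projection onto $\{v_j:j<t\}^\perp$. We use two terms:

- $x$ is *$t$-aligned* if $\langle v_t,x\rangle\ge\theta\max\{1,\|\Pi_tx\|\}$;
- $(x,\xi)$ *exposes* $j$ if $\|x\|^2\le2R_0^2$, $\|\xi\|^2\le6a^2R_0^2$ and $\max\{\langle v_j,x\rangle,\langle y_j,\xi\rangle\}\ge\theta$.

**Lemma 1.** *There are absolute constants $\theta\in(0,1/10)$ and $C$ such that, with $R_0=C\sqrt\tau$, every regular instance has the following properties.*

*(i) The function $F^\circ(x):=\ell(x;Ax)$ has an $\mathcal O(1)$-Lipschitz gradient, $F^\circ(0)-\inf F^\circ\le2\tau$, and $\|\nabla_\xi\ell(x;Ax)\|\le2\sqrt\tau$.*

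*(ii) If $\|\nabla F^\circ(x)\|\le\theta/2$, then $\|x\|\le R_0$ and $\langle v_\tau,x\rangle\ge3\theta$.*

*(iii) If $x$ is not $t$-aligned and $(x,\xi)$ exposes no $j>t$, then $\ell$ and $\ell^t$ agree near $(x,\xi)$.*

*Proof.* See Appendix A. □

Thus, having seen $y_t$, an algorithm must find a direction correlated with $A^\intercal y_t$ before it can see $y_{t+1}$.

### B. The cost of one transposed product

Consider the following game on a matrix $G\in\mathbb R^{p\times d}$. A deterministic strategy receives a uniform unit vector $y\in\mathbb R^p$. It adaptively chooses $z_1,\dots,z_l$ of norm at most $H$ and observes $\xi_j=Gz_j+\zeta_j$, where the $\zeta_j$ are independent standard Gaussian vectors. It then lists $H$ unit vectors.

With $\eta:=\theta^2/10$, the strategy *wins* if $\|G^\intercal y\|^2\le(1+\eta)d$ and some listed $z$ has $y^\intercal Gz\ge\theta\sqrt d$. Write $\mathbf P_G$ for the law of the *run* $(y,\xi_1,\dots,\xi_l)$.

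**Lemma 2.** *There is an absolute constant $c_0>0$ with the following property. If $1\le l\le c_0d/w^2$ and $G$ has independent standard Gaussian entries, then every strategy satisfies*

$$\mathbf P\left\{G:\mathbf P_G(\mathrm{win})\ge\frac1{20}\right\}\le\exp\left(-c_0\min\Big\{pd,\frac{(p+d)^2}{lw}\Big\}\right).$$

*Proof.* See Appendix B. □

This probability is small enough for a union bound over all memory states.

### C. The tradeoff

**Theorem 2.** *There is an absolute constant $c>0$ such that, if $w/\sqrt\mu\le\epsilon\le c$, then $\mathsf K(S)\ge cd/w^2$ for every $S$. If also $S\le cpd/w$, then*

$$\mathsf K(S)\ge\frac c{w^2}\,\min\left\{d,\frac{(p+d)^2}S\right\}\frac1{\epsilon^2}.$$

*Proof.* Below, $o(1)$ denotes a quantity that tends to zero uniformly as $c\to0$. Note that $c\to0$ forces $\mu,w\to\infty$. We may assume $S\ge d$, since raising $S$ to $d$ preserves the hypotheses and does not change the bounds.

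*Step 1: the instance.* Let $\tau=\lfloor c_1/\epsilon^2\rfloor$ for a small absolute constant $c_1$, so that $\tau\le\mu/w^2$. Draw $A$ with independent $\mathcal N(0,1/d)$ entries. Successively draw $y_t$ uniformly from the unit sphere of

$$\mathcal Y_t:=\{y_j,Av_j:j<t\}^\perp.$$

Then $\langle v_t,v_j\rangle=\langle y_t,Av_j\rangle=0$ for $j<t$.

Let the columns of $E_1$ and $E_2$ be orthonormal bases of $\mathcal Y_t$ and $\{v_j:j<t\}^\perp$. These spaces have dimensions $p'\ge0.9p$ and $d'\ge0.9d$. Condition on the history $(y_j,v_j,Av_j)_{j<t}$. It arises from adaptive linear measurements of $A$, all orthogonal to the block $E_1^\intercal AE_2$. Hence

$$G:=\sqrt d\,E_1^\intercal AE_2$$

is standard Gaussian, and is independent of $y:=E_1^\intercal y_t$ and of the remainder $A-E_1GE_2^\intercal/\sqrt d$. Moreover,

$$v_t=E_2G^\intercal y/\sqrt d.\tag{8}$$

Gaussian concentration shows that the instance is regular with probability $1-o(1)$.

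Use the loss (7) and noise $\mathcal N(0,H^{-2C_0}\mathbf I)$, where $C_0$ is a large absolute integer. On a regular instance, the first three derivatives of $\ell-\|x\|^2/2$ are bounded by a fixed power of $pd$. So $F$ and $F^\circ$ differ by at most $1/H$ in value, gradient and Hessian. Also, the gradient variance is at most $H^{-2}$, and $\mathbf E\|\nabla_\xi\ell\|^2=\mathcal O(\tau)$.

Let $L_0\ge1$ be an absolute smoothness bound for $F$, and let $\lambda:=4L_0\epsilon/\theta$. Replace the loss by $\lambda^2L_0^{-1}\ell(x/\lambda;\xi/\lambda)$ and multiply the noise by $\lambda$. For small $c_1$, this instance belongs to the class defining $\mathsf K$.

We work in the unscaled variables. There, deployments have norm at most $H^2$, and success requires an output $\hat x$ with $\|\nabla F^\circ(\hat x)\|\le\theta/2$.

*Step 2: a staged run.* Treat $(\hat x,0)$ as a final free query. Start a counter at $t=1$. Before answering a query with decision $x$, increase $t$ for as long as $x$ is $t$-aligned, and stop the run if $t$ reaches $\tau$. Otherwise answer using $\ell^t$.

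Until the counter reaches $j$, this run is determined by $A$, $y_1,\dots,y_{j-1}$, the seed and the noise. Given these, $y_j$ is uniform on the sphere of $\mathcal Y_j$. If $\|A\|\le a$, exposing $j$ during this period requires $\langle y_j,u\rangle\ge\theta$ for one of at most $2(H+1)$ fixed vectors $u$. Each has the form $\xi$ or $Ax$ and satisfies $\|u\|^2\le6a^2R_0^2$.

Since $p/a^2\ge\mu/16$, the total probability of such an early exposure is at most

$$2\tau(H+1)e^{-\Omega(\mu/\tau)}=o(1).$$

Suppose that the instance is regular and no early exposure occurs. By Lemma 1 (iii), the staged and true runs agree until the counter reaches $\tau$. By Lemma 1 (ii), the true run fails unless the counter does reach $\tau$.

*Step 3: each stage is expensive.* For a small absolute constant $c_2$, put

$$l:=\left\lfloor c_2\min\Big\{\frac d{w^2},\frac{(p+d)^2}{wS}\Big\}\right\rfloor.$$

If $S\le cpd/w$ and $c$ is small, then $l\ge1$. Call stage $t<\tau$ *short* if it is completed after at most $l$ deployments have been answered in it.

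Condition on the history and the remainder from Step 1, on the seed, and on all noise components orthogonal to $\mathcal Y_t$. Each pair of a step number and a state now defines a strategy for the game on $G$:

- Continue the algorithm from that pair using $\ell^t$, which is known once $y$ is given.
- Simulate a deployment of $x$ by the query $z=H^{C_0}E_2^\intercal x/\sqrt d$.
- Stop at the $(l+1)$-th deployment request or at the end. List the normalized nonzero vectors $E_2^\intercal x$ of all queries, including the last.

After padding, this is a strategy with parameters $p'$, $d'$ and $H^{C_0+2}$. For small $c_2$ and $c$, the bound in Lemma 2 is at most $e^{-3S}$. There are at most $(H+1)2^S$ pairs. So, with probability $1-o(1)$ over $G$, all these strategies win with probability less than $1/20$.

Given $G$, entry into stage $t$ at a specified pair depends only on earlier noise. It is therefore independent of $y$ and of the subsequent noise. By (8), a short stage makes the corresponding strategy win, unless $\|G^\intercal y\|^2>(1+\eta)d'$, which has probability $o(1)$. Hence

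$$\mathbf P(\text{stage }t\text{ is short})\le\tfrac1{20}+o(1).$$

*Step 4: conclusion.* To reach $\tau$ within $l(\tau-1)/2$ deployments, at least half of the stages must be short. By Markov's inequality, this has probability at most $1/10+o(1)$. Therefore $\mathsf K(S)>l(\tau-1)/2$, which gives the second bound.

Stage 1 has only one possible entry pair. Step 3 thus applies to it with $l=\lfloor c_2d/w^2\rfloor$ for every $S$, which gives the first bound. □

**Corollary 1.** *Let $p,d\to\infty$ with $\ln p=\Theta(\ln d)$, and let $H$ be a sufficiently large fixed power of $pd$. Suppose that $w/\sqrt\mu\le\epsilon\le c$. For a sufficiently large constant $C$, the following values hold up to factors $d^{o(1)}$.*

| Memory $S$ in bits | $\mathsf K(S)$ | Attained by |
|---|---|---|
| $S\ge Cpdw$ | $d$ | storing the map |
| $(pd)^{1-o(1)}\le S\le cpd/w$ | $d+\min\{d,\kappa\}\epsilon^{-2}$ | DASYSG, or finite differences if $\kappa>d$ |
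| $C(p+d)w\le S\le\min\{cpd/w,\ (p+d)^2d^{-1+o(1)}\}$ | $d\epsilon^{-2}$ | finite differences |

*Proof.* The lower bounds follow from Theorem 2 and $(p+d)^2/(pd)\ge\kappa$.

For the upper bounds, use (6) and its two variants with accuracy $\epsilon/3$, and output a uniformly chosen iterate. In the second row, take $r=o(m)$ large enough that $\beta pdw=o(S)$. Then $q=d^{o(1)}$.

It remains to count bits. Each round uses polynomially many additions with polynomially bounded coefficients. All stored quantities, and the factors multiplied in Step 4 of Algorithm 1, have polynomially bounded second moments. Rounding to $\mathcal O(w)$ binary places therefore adds $o(\epsilon^2)$ to $\mathbf E\|e_t\|^2$ in (5).

By Markov's inequality and a union bound, all stored numbers and deployments are polynomially bounded with probability at least $0.99$. We abort otherwise. Each number then takes $\mathcal O(w)$ bits, and the failure probability is at most $1/9+0.01+o(1)<1/3$. □

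For example, let $p=d$ and $\epsilon^{-2}=d^{0.9}$. Every algorithm with nearly linear memory needs $d^{1.9-o(1)}$ samples. By (4) and (6), DASYSG needs only $\mathcal O(d)$ samples and $d^{2-\Omega(1)}$ bits. Up to logarithms, unlimited memory does no better.

When $p\ge d^2$, the third row extends all the way to $S=cpd/w$. The complexity then falls from $d\epsilon^{-2}$ to $d$ within a polylogarithmic window around $S=pd$.

## V. Conclusion

The value of storing a linear distribution map depends on its shape. For square maps, a polynomially small fraction supports gradient steps at an arbitrarily small polynomial overhead. For sufficiently tall maps, memory for essentially the whole map is needed to improve on finite differences.

The savings in (4) are asymptotic and their exponents are small, so we make no claim about practical performance. The lower bound covers the high-dimensional range $\epsilon^{-2}\le\mu/w^2$. Smaller $\epsilon$, and the exact tradeoff at intermediate memory for $p<d^2$, remain open.

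## Appendix

### A. Proof of Lemma 1

Put $n_j=\|v_j\|^2$, $s_j=\langle v_j,x\rangle$ and $z_j=s_j/n_j$, so that $x=x_\perp+\sum_jz_jv_j$. Then

$$V_t=\|x_\perp\|^2+\sum_{j<t}n_j(z_j-1)^2+n_tz_t^2+\sum_{j>t}n_jz_j^2\chi(s_j/\theta)\ge0.\tag{9}$$

The closed sets $\{V_t\le1/9\}$ are disjoint. Indeed, if $j<t$ and $V_j,V_t\le1/9$, then $\sqrt{n_j}(|z_j|+|z_j-1|)\le2/3$, contrary to $n_j\ge1/2$.

By scaling, $\varrho''$ is bounded independently of $\theta$, and hence so is $\nabla^2V_t$. Since $V_t\ge0$, this gives $\|\nabla V_t\|^2=\mathcal O(V_t)$. Also $|s_t|\le1$ where $V_t\le1/9$. Therefore

$$\Psi(x):=\sum_t\chi(18V_t(x))s_t$$

has gradient and Hessian bounded by an absolute constant $C_1$ that is independent of $\theta$.

*Part (i).* On $\xi=Ax$, the second cutoff in (7) is locally $1$ throughout the support of the first. Thus

$$F^\circ=\tfrac12\|x\|^2-\chi(\|x\|^2/R_0^2)W,\qquad W:=\sum_t\phi(s_t)+8\theta\Psi.$$

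For small $\theta$, we have $W(0)=0$, $\|\nabla W\|\le2\sqrt\tau$ and $\|\nabla^2W\|=\mathcal O(1/\theta)$. So the subtracted term has Hessian $\mathcal O(1/\theta+\sqrt\tau/R_0)$. Its gradient is $\mathcal O(\sqrt\tau)$, uniformly in $R_0$. Moreover,

$$F^\circ(x)\ge\tfrac12\|x\|^2-2\sqrt\tau\|x\|\ge-2\tau.$$

Finally, $\nabla_\xi\ell(x;Ax)$ is a combination of the orthonormal vectors $y_t$ with coefficients of size at most $1+8\theta\le2$.

*Part (ii).* Suppose that $\|\nabla F^\circ(x)\|\le\theta/2$. For large $C$, the gradient bound above excludes $\|x\|\ge R_0$. Hence $g:=x-\sum_j\phi'(s_j)v_j$ satisfies

$$\|g\|^2=\|x_\perp\|^2+\sum_jn_j\big(z_j-\phi'(s_j)\big)^2\le(8C_1+1)^2\theta^2.$$

Assume that some $s_t<3\theta$, and take the least such $t$. We compare this sum with (9):

- For $j<t$, we have $\phi'(s_j)=1$.
- For $j>t$, a nonzero $\chi(s_j/\theta)$ implies $\phi'(s_j)=0$.
- For $j=t$, either $s_t<0$ and $\phi'(s_t)=0$, or $n_tz_t^2\le18\theta^2$.

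Thus $V_t\le\|g\|^2+18\theta^2<1/18$ for small $\theta$. So $\Psi=s_t$ near $x$, and

$$\langle\nabla F^\circ(x),v_t\rangle=s_t-n_t\phi'(s_t)-8\theta n_t<-\theta.$$

This contradicts $\|\nabla F^\circ(x)\|\le\theta/2$.

*Part (iii).* Outside the supports of the cutoffs, both losses equal $\|x\|^2/2$. Otherwise the point lies in the open set where $x$ is not $t$-aligned and $s_j,\langle y_j,\xi\rangle<\theta$ for all $j>t$. On this set, the $\phi$- and $\varrho$-terms of index $j>t$ vanish. It remains to compare the terms containing $\chi(18V_i)$.

If $V_i>1/9$, this term vanishes in both losses, because deleting $\varrho$-terms only increases $V_i$.

Suppose that $V_i\le1/9$. By (9), $s_j>\theta$ for all $j<i$. So $i\le t+1$, and (9) gives $\|\Pi_{t+1}x\|\le1/3$. If $s_t\ge\theta$, then

$$\theta\|\Pi_tx\|\le\theta(\sqrt2s_t+1/3)\le s_t,$$

and $x$ would be $t$-aligned. Hence $s_t<\theta$. This gives $i\le t$ and $\varrho(s_t)=0$, so the term is the same in both losses. □

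### B. Proof of Lemma 2

Symbols introduced here are local to the proof. Let $\mathcal G:=\{G:\mathbf P_G(\mathrm{win})\ge1/20\}$. Taking $c_0$ small makes $d/w^2$ and $d/l$ as large as needed.

**Case 1: $p\le d$.** Play $k\le p$ independent runs against the same $G$, and let $Y$ have their input vectors as columns. For fixed unit vectors $u,z$, the variable $u^\intercal Yz$ is sub-Gaussian with variance proxy $1/p$. Using $1/4$-nets, we find an absolute constant $C_2$ with

$$\mathbf P(\|Y\|>C_2)\le9^{p+k}e^{-pC_2^2/8}\le\tfrac12\,20^{-k}.$$

So all runs win and $\|Y\|\le C_2$ with probability at least $\frac12\,20^{-k}\mathbf P(\mathcal G)$.

Put $c_3=\theta^2/(8C_2^2)$ and $k=\lfloor\min\{p,c_3d/(l+1)\}\rfloor$. Fix $Y$ with $\|Y\|\le C_2$, the noise, and one list index for each run. Treat the selected list vectors as additional queries.

Orthonormalize all queries in order, padding if necessary, to obtain a matrix $O$ with $k(l+1)\le c_3d$ columns. Each column is determined by the products of $G$ with the preceding ones. Hence $GO$ is standard Gaussian.

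If all selected vectors win, then $\|Y^\intercal GO\|_F^2\ge k\theta^2d$. The left side is dominated by $C_2^2$ times a chi-square variable with at most $c_3kd$ degrees of freedom. This event therefore has probability at most $e^{-c_3kd}$. Summing over the $H^k$ choices of indices gives

$$\mathbf P(\mathcal G)\le2(20H)^ke^{-c_3kd}\le e^{-c_3kd/2}.$$

Since $kd=\Omega(\min\{pd,d^2/l\})$, the claim follows.

**Case 2: $p>d$.** We select many runs whose queries almost avoid one random subspace. These runs nevertheless predict the behavior of $G$ on that subspace, which is very unlikely. Put

$$k=\left\lfloor\frac{\eta p}8\right\rfloor,\qquad m=\left\lfloor\min\Big\{\frac{\eta^2d}{100},\frac{\eta p}{300lw}\Big\}\right\rfloor,\qquad\beta_0=\frac1{640H}.$$

For small $c_0$, the ratio $m/w$ is as large as needed.

Let $\mathcal G_i$ be the set of $G$ with $\|G\|\le H$ for which the $i$-th listed vector wins with probability at least $1/(20H)$. Then

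$$\mathbf P(\mathcal G)\le e^{-pd}+\sum_{i=1}^H\mathbf P(\mathcal G_i).\tag{10}$$

Fix $i$. To each run, measurably assign an $(l+1)$-dimensional subspace $X$ containing its queries and its $i$-th listed vector. Let $\Pi_X$ be the projection onto $X$.

*Step 1: hiding a subspace.* Let $U\in\mathbb R^{d\times m}$ be standard Gaussian and independent of $G$. Let $\Pi_U$ project onto its range, and put $G':=G(\mathbf I-\Pi_U)$. Call $U$ *good* if $\sigma_{\min}(U)^2\ge(1-\eta)d$.

For good $U$, let $\mathcal A$ be the set of runs satisfying

$$\|\Pi_XU\|_F\le H^{-5},\qquad\|\xi_j-G'z_j\|\le H\quad(j\le l).\tag{11}$$

For other $U$, let $\mathcal A$ be empty. This set depends only on $(G',U)$. Let $\mathcal B\subseteq\mathcal A$ consist of the runs that also satisfy

$$\|U^\intercal G^\intercal y\|^2\le(1-4\eta)md.\tag{12}$$

For every fixed run, the first condition in (11) has the same probability $\pi_0$ over $U$. Bounding each of its $m(l+1)$ Gaussian coordinates separately gives

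$$\pi_0\ge H^{-7m(l+1)}\ge e^{-\eta p/20},\qquad\text{and hence}\qquad\beta_0\pi_0\ge e^{-\eta p/8}.\tag{13}$$

Fix $G\in\mathcal G_i$. On $\mathcal A$,

$$\|(G-G')z_j\|\le H\|U^\intercal z_j\|/\sigma_{\min}(U)\le H^{-3}.$$

The density of a run under $\mathbf P_G$ is proportional to $\exp(-\frac12\sum_j\|\xi_j-Gz_j\|^2)$. It follows that

$$\tfrac12\le d\mathbf P_G/d\mathbf P_{G'}\le2\quad\text{on }\mathcal A.\tag{14}$$

*Step 2: winning runs often lie in $\mathcal B$.* Consider the runs in which the $i$-th vector wins and all $\|\zeta_j\|\le H-1$. Their $\mathbf P_G$-probability is at least $1/(40H)$. For such a run, $v:=G^\intercal y$ satisfies

$$\|(\mathbf I-\Pi_X)v\|^2\le(1+\eta-\theta^2)d=(1-9\eta)d.$$

Condition $U$ on the first inequality in (11). The matrix $(\mathbf I-\Pi_X)U$ remains standard Gaussian on $X^\perp$. With probability at least $3/4$,

$$\sigma_{\min}(U)\ge\sqrt{d-l-1}-\sqrt m-2\ge\sqrt{(1-\eta)d}.$$

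Also with probability at least $3/4$, we have $\|U^\intercal(\mathbf I-\Pi_X)v\|^2\le(1+\eta)(1-9\eta)md$. Since $\|U^\intercal\Pi_Xv\|\le H^{-5}\sqrt{2d}$, this implies (12).

When both events hold, the run lies in $\mathcal B$. Thus each such run lies in $\mathcal B$ with $U$-probability at least $\pi_0/2$. Fubini's theorem and (14) give

$$\mathbf E_U\mathbf P_{G'}(\mathcal B)\ge4\beta_0\pi_0,\qquad\mathbf E_U\mathbf P_{G'}(\mathcal A)\le2\pi_0.$$

The variable $\mathbf P_{G'}(\mathcal B)-\beta_0\mathbf P_{G'}(\mathcal A)-\beta_0\pi_0$ is at most $1$ and has mean at least $\beta_0\pi_0$. So, with $U$-probability at least $\beta_0\pi_0$,

$$\mathbf P_{G'}(\mathcal B)\ge\beta_0\mathbf P_{G'}(\mathcal A)+\beta_0\pi_0.\tag{15}$$

*Step 3: selecting nearly orthogonal inputs.* Draw $k$ independent runs from $\mathbf P_{G'}(\cdot\mid\mathcal A)$, and let $Y$ have their input vectors as columns. If $\mathbf P_{G'}(\mathcal A)=0$, set $Y=0$.

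A uniform unit vector has squared projection greater than $\eta$ on a fixed subspace of dimension less than $k$ with probability at most $e^{-\eta p/8}$. Suppose that (15) holds. By (13), each successive run then has conditional probability at least $\beta_0$ of lying in $\mathcal B$ with its input at squared distance at least $1-\eta$ from the span of the earlier inputs.

Let $\Omega$ be the event that $U$ is good and

$$\det(Y^\intercal Y)\ge(1-\eta)^k,\qquad\|Y^\intercal GU\|_F^2\le(1-4\eta)kmd.$$

Averaging over $G$, we have shown that

$$\mathbf P(\Omega)\ge\mathbf P(\mathcal G_i)\,\beta_0^{k+1}\pi_0.\tag{16}$$

*Step 4: the event $\Omega$ is unlikely.* The matrix $Y$ is generated from $(G',U)$ alone, and $GU$ is independent of $G'$ given $U$. Conditional on $(G',U,Y)$, the matrix $Z:=Y^\intercal GU/\sqrt d$ is therefore a centered Gaussian vector in $\mathbb R^{km}$, with covariance

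$$\Sigma=(Y^\intercal Y)\otimes(U^\intercal U/d).$$

If $U$ is good and $\det(Y^\intercal Y)\ge(1-\eta)^k$, then $\det\Sigma\ge(1-\eta)^{2km}$. Chernoff's bound and Minkowski's determinant inequality give

$$\mathbf P\big(\|Z\|_F^2\le(1-4\eta)km\big)\le\frac{e^{\eta(1-4\eta)km/2}}{\det(\mathbf I+\eta\Sigma)^{1/2}}\le\left(\frac{e^{\eta(1-4\eta)}}{1+\eta(1-\eta)^2}\right)^{km/2}\le e^{-\eta^2km/2}.$$

Thus $\mathbf P(\Omega)\le e^{-\eta^2km/2}$. By (13), $\beta_0^{-k-1}\pi_0^{-1}=e^{\mathcal O(kw)}$. Since $m/w$ is large, (16) yields $\mathbf P(\mathcal G_i)\le e^{-\eta^2km/4}$. Finally, $km=\Omega(\min\{pd,p^2/(lw)\})$, and (10) completes the proof. □

## References

[1] L. Deng, Y. Gao, and Y. Liu, "Asynchronous adaptive gradient tracking methods for distributed stochastic optimization problems with decision-dependent distributions," preprint.

[2] J. Perdomo, T. Zrnic, C. Mendler-Dünner, and M. Hardt, "Performative prediction," in *ICML*, 2020.

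[3] Q. Li, C.-Y. Yau, and H.-T. Wai, "Multi-agent performative prediction with greedy deployment and consensus seeking agents," in *NeurIPS*, 2022.

[4] J. Miller, J. Perdomo, and T. Zrnic, "Outside the echo chamber: Optimizing the performative risk," in *ICML*, 2021.

[5] A. Narang, E. Faulkner, D. Drusvyatskiy, M. Fazel, and L. J. Ratliff, "Multiplayer performative prediction: Learning in decision-dependent games," *Journal of Machine Learning Research*, vol. 24, 2023.

[6] Y. Hikima and A. Takeda, "Zeroth-order gradient estimators for stochastic problems with decision-dependent distributions," arXiv:2510.24929, 2025.

[7] C. Liu, Z. Wan, H. Ye, and J. C. S. Lui, "Stochastic non-smooth non-convex optimization with decision-dependent distributions," arXiv:2605.06549, 2026.

[8] Y. Xia and X.-T. Yuan, "On global joint lower bounds in zeroth-order nonconvex optimization," arXiv:2610.19652, 2026.

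[9] N. Boullé, D. Halikias, S. E. Otto, and A. Townsend, "Operator learning without the adjoint," *Journal of Machine Learning Research*, vol. 25, 2024.

[10] D. Halikias, M. E. Hochstenbach, and A. Townsend, "Transpose-free linear algebra," arXiv:2606.01335, 2026.

[11] M. Dereziński, E. N. Epperly, and R. A. Meyer, "The matrix-vector complexity of $Ax=b$," preprint, 2026.

[12] A. Marsden, V. Sharan, A. Sidford, and G. Valiant, "Efficient convex optimization requires superlinear memory," in *COLT*, 2022.

[13] X. Chen and B. Peng, "Memory-query tradeoffs for randomized convex optimization," in *FOCS*, 2023.

[14] J. Alman and R. Williams, "Probabilistic rank and matrix rigidity," in *STOC*, 2017.

[15] J. Alman, "Kronecker products, low-depth circuits, and matrix rigidity," in *STOC*, 2021.

[16] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Mathematical Programming*, vol. 184, 2020.

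[17] R. Panigrahy, K. Talwar, and U. Wieder, "Lower bounds on near neighbor search via metric expansion," in *FOCS*, 2010.

[18] D. Chakraborty, L. Kamma, and K. G. Larsen, "Tight cell probe bounds for succinct Boolean matrix-vector multiplication," in *STOC*, 2018.

[19] A. A. Sherstov, "The communication complexity of gap Hamming distance," *Theory of Computing*, vol. 8, 2012.

[20] K. Mittal and R. Raz, "Block rigidity: Strong multiplayer parallel repetition implies super-linear lower bounds for Turing machines," in *ITCS*, 2021.

[21] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.
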